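# Strong Second-Order Theory for Decomposable Functions on Sets of Density One

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong second-order sufficient condition (SSOSC) characterizes tilt stability and the regularity of Newton matrices only under additional qualification or geometric assumptions. We determine what it means without them. For every $C^2$-strictly decomposable function, the SSOSC is equivalent to uniform quadratic growth for a set of tilts of density one, and to uniform positivity of the Newton matrices on a set of density one. When the SSOSC is read as strong convexity of the second subderivative, the equivalence extends to all $C^2$ nonlinear programs under the Mangasarian–Fromovitz condition and to all analytic semidefinite programs under Robinson's condition. For nonlinear programs, second derivatives are known to be insufficient to decide ordinary tilt stability. We also prove that the proximity operator of every decomposable function is semismooth in mean square, although it need not be semismooth. Consequently, a randomly perturbed Newton method converges superlinearly on problems where the semismooth Newton method cycles.

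## 1. Introduction

We study the composite problem

$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x),\tag{1.1}$$

where $f$ is $C^2$ and $\varphi$ is proper and lower semicontinuous. Near a stationary point $\bar x$, the function $\varphi$ is assumed to be decomposable in the sense of Shapiro [22]. Up to a constant, it then equals $\sigma_{\mathcal Q}\circ F$, where $\sigma_{\mathcal Q}$ is a support function and $F$ is smooth with $F(\bar x)=0$.

The point $\bar z=\bar x-\tau\nabla f(\bar x)$ is a zero of the normal map

$$F^\tau_{\rm nor}(z):=\nabla f(\operatorname{prox}_{\tau\varphi}(z))+\tau^{-1}(z-\operatorname{prox}_{\tau\varphi}(z)).\tag{1.2}$$

The Newton matrices of (1.2) have uniformly bounded inverses wherever the Jacobian $D$ of the proximity operator satisfies

$$D\,\nabla^2f(\operatorname{prox}_{\tau\varphi}(z))\,D+\tau^{-1}D(I-D)\succeq\sigma D^2\tag{1.3}$$

for a fixed $\sigma>0$.

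Ouyang and Milzarek [16, Theorem 4.1] prove that the SSOSC is equivalent to the validity of (1.3) near $\bar z$, and to tilt stability. They assume a strict constraint qualification, a differentiability condition, and a curvature bound on $\mathcal Q$ called the $\mathcal{OTP}$-property. Their Examples 3.4 and 3.5 show that the last assumption cannot be dropped. Each example exhibits one carefully chosen sequence along which (1.3) can fail. This suggests the following question.

> *Under the SSOSC alone, how large is the set of points near the solution at which stability, or the Newton step, goes wrong?*

We show that this set has density zero. For stability, this property characterizes the SSOSC.

### 1.1. Related Works

The link between the SSOSC and stability under nondegeneracy goes back to Robinson [20] for nonlinear programs and to Sun [23] for semidefinite programs. Tilt stability was introduced in [18] and is equivalent to uniform quadratic growth [7]. Its general characterizations use second-order information at all nearby points, either directly or through limits [4, 10, 18]. Criteria for structured composite problems appear in [14, 16]. For definable functions, the second subderivative at one point decides strong metric regularity of the subdifferential, provided that metric regularity is already known [17].

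There is an obstruction to going further. Gfrerer and Mordukhovich [9] construct two nonlinear programs that satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) and have the same derivatives up to order two, while only one of them is tilt stable. Our results show that this ambiguity is confined to a set of tilts of density zero.

Genericity theorems such as [6] describe almost every tilted problem, with constants and neighborhoods that depend on the tilt. Here the solution is prescribed and may be degenerate, and the constants and neighborhoods are uniform.

The convergence theory for Newton's method on (1.2) and related equations assumes semismoothness [19, 25], also in stochastic variants [12]. Kummer [11] showed that Newton's method can cycle for general Lipschitz equations. Feng, Ding, and Li [8] avoid singular Jacobians in semidefinite programming by a correction step that uses the explicit projection formula. Evaluating derivatives at random nearby points is the idea behind gradient sampling [3].

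Three of our techniques come from other areas:

- the improvement of weak convergence at extreme points [24];
- the maximal function argument of Lipschitz truncation [1];
- the log-Laplace transform behind the entropic barrier [2].

### 1.2. Contributions

- We prove that strong convexity of $\mathrm d^2\psi(\bar x|0)$ is equivalent to the density-one versions of tilt stability, of strong regularity of the normal map, and of (1.3) (Theorem 3.1). It suffices that the multiplier set is a polytope or that the decomposition is definable. None of the three assumptions from [16] listed above is needed.
- We prove that the proximity operator of every decomposable function is semismooth in mean square (Theorem 4.1). For standard conic constraints, the mean error has order $3/2$ under the strict constraint qualification, and order $2$ if the data are also analytic. The exponent $3/2$ is sharp under our general hypotheses.
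- We give a convex $C^\infty$ program that satisfies all conditions of [16, Theorem 4.1] and on which the semismooth Newton method cycles. A random perturbation restores superlinear convergence for all decomposable functions, under the ordinary second-order sufficient condition (Theorem 5.2).

### 1.3. Notation and Variational Tools

*General notation.* We follow [21]. The closed ball of radius $t$ about the origin is $\mathbb B_t$, and $\operatorname{avg}_t$ denotes the Lebesgue average over $\mathbb B_t$. A *density neighborhood* of $p$ is a measurable set that contains $p$ and has Lebesgue density one at $p$. *Definable* refers to a fixed o-minimal structure on the real field [5]. The letters $C$ and $c$ denote positive constants that may change from line to line.

*Standing assumptions.* Let $\bar v=-\nabla f(\bar x)\in\partial\varphi(\bar x)$. We normalize $\bar x=0$ and $f(0)=\varphi(0)=0$, and assume the following throughout.

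**(A.1)** The function $\varphi$ is globally prox-regular at $0$ for $\bar v$ with constant $\rho\ge0$, and $\tau\rho<1$. That is,
$$\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle-\tfrac\rho2\|x'-x\|^2\qquad\forall\,x'\in\mathbb R^n,$$
whenever $v\in\partial\varphi(x)$ and $(x,v,\varphi(x))$ is near $(0,\bar v,0)$.

**(A.2)** The function $\varphi$ is $C^2$-decomposable at $0$. That is, $\varphi=\sigma_{\mathcal Q}\circ F$ near $0$, where $\mathcal Q\subseteq\mathbb R^m$ is closed and convex, $F$ is $C^2$, and $F(0)=0$. Moreover, $J:=\mathcal DF(0)$ satisfies Robinson's condition $0\in\operatorname{int}(J\mathbb R^n-\operatorname{dom}\sigma_{\mathcal Q})$.

If $\varphi$ is prox-bounded, then (A.2) implies (A.1) for small $\tau$. We set

$$H(x,\lambda):=\textstyle\sum_i\lambda_i\nabla^2F_i(x),\qquad A(\lambda):=\nabla^2f(0)+H(0,\lambda),\qquad b(\lambda):=J^\top\lambda-\bar v.$$

The multiplier set and the critical cone are

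$$\Lambda:=\{\lambda\in\mathcal Q:b(\lambda)=0\},\qquad S:=\{w:\langle b(\lambda),w\rangle\le0\ \ \forall\lambda\in\mathcal Q\}.$$

The function $\varphi$ is *strictly decomposable* if $J\mathbb R^n-N_{\mathcal Q}(\bar\lambda)=\mathbb R^m$ for some $\bar\lambda\in\Lambda$. In this case $\Lambda=\{\bar\lambda\}$ [15, Proposition 3.6].

*Known facts.* Statements (F.1)–(F.3) follow from [15, Propositions 2.3, 3.5, 3.7] and [21, Proposition 13.49]; see also [13]. Statement (F.4) is [16, Proposition 4.4].

**(F.1)** Near $\bar z$, the operator $\operatorname{prox}_{\tau\varphi}$ is single-valued and Lipschitz with constant $\ell=(1-\tau\rho)^{-1}$. The Moreau envelope has gradient $\tau^{-1}(z-\operatorname{prox}_{\tau\varphi}(z))$. Jacobians $D$ of the proximity operator are symmetric, with $0\preceq D\preceq\ell I$.

**(F.2)** Near $0$, we have $\partial\varphi(x)=\mathcal DF(x)^\top\partial\sigma_{\mathcal Q}(F(x))$. For $(x,v)$ near $(0,\bar v)$, the inclusion $v\in\partial\varphi(x)$ is equivalent to $x=\operatorname{prox}_{\tau\varphi}(x+\tau v)$.

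**(F.3)** As $t\downarrow0$, the functions $t^{-2}\psi(t\,\cdot)$ epi-converge to

$$q(w):=\tfrac12\mathrm d^2\psi(0|0)(w)=\tfrac12\max_{\lambda\in\Lambda}\langle w,A(\lambda)w\rangle+\iota_S(w).\tag{1.4}$$

The function $q_\varphi:=q-\frac12\langle\cdot,\nabla^2f(0)\,\cdot\rangle$ is $\rho$-weakly convex.

**(F.4)** Suppose that $D\succeq0$, $B$ is symmetric, and $DBD+\tau^{-1}D(I-D)\succeq\sigma D^2$ with $\sigma>0$. Then the same inequality holds with $\sigma/4$ for all nearby pairs of this type.

### 1.4. Organization

Section 2 relates the Jacobians of the proximity operator to the multipliers. Section 3 proves the equivalence theorem. Section 4 treats semismoothness, and Section 5 treats Newton's method. Two technical arguments are given in the appendices.

## 2. Multipliers and Jacobians near the Solution

For small $h$, let

$$x(h):=\operatorname{prox}_{\tau\varphi}(\bar z+h),\qquad v(h):=\bar v+\tfrac1\tau(h-x(h)),\qquad y(h):=\nabla f(x(h))+v(h).$$

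Then $y(h)=F^\tau_{\rm nor}(\bar z+h)$, and $(x(h),y(h))$ parametrizes $\operatorname{gph}\partial\psi$ near $(0,0)$. At points where $x(\cdot)$ is differentiable, we write

$$D(h):=\mathcal Dx(h),\qquad M(h):=\mathcal Dy(h)=\nabla^2f(x(h))D(h)+\tau^{-1}(I-D(h)).$$

We often omit the argument $h$. Condition (1.3) reads $\langle Dk,Mk\rangle\ge\sigma\|Dk\|^2$ for all $k$. Since $k=\tau Mk+(I-\tau\nabla^2f(x))Dk$, it implies $\|M^{-1}\|\le\tau+C/\sigma$.

Let $\Lambda(h)$ be the set of $\lambda\in\partial\sigma_{\mathcal Q}(F(x(h)))$ with $\mathcal DF(x(h))^\top\lambda=v(h)$. It is nonempty by (F.2), and

$$\langle\mu-\lambda,F(x(h))\rangle\le0\qquad\forall\,\mu\in\mathcal Q,\ \lambda\in\Lambda(h).\tag{2.1}$$

We collect all error terms in the nondecreasing modulus

$$\begin{aligned}\omega(t):=t&+\sup_{0<\|h\|\le t,\ \lambda\in\Lambda(h)}\Big[\operatorname{dist}(\lambda,\Lambda)+\frac{\operatorname{dist}(x(h),S)}{\|h\|}+\frac{|\langle b(\lambda),x(h)\rangle|}{\|h\|^2}\Big]\\&+\sup_{\|x\|\le\ell t}\big[\|\mathcal D^2F(x)-\mathcal D^2F(0)\|+\|\nabla^2f(x)-\nabla^2f(0)\|\big].\end{aligned}$$

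**Lemma 2.1.** *For small $h$, the sets $\Lambda(h)$ are uniformly bounded, and $\|b(\lambda)\|\le C\|h\|$ for $\lambda\in\Lambda(h)$. Moreover, $\omega(t)\to0$ as $t\downarrow0$.*

*Proof.* Let $h^k\to0$ and $\lambda^k\in\Lambda(h^k)$, and put $x^k=x(h^k)$ and $s_k=\|h^k\|$. Suppose that $\|\lambda^k\|\to\infty$. A cluster point of $\lambda^k/\|\lambda^k\|$ then lies in $\ker J^\top$ and in the polar of $\operatorname{dom}\sigma_{\mathcal Q}$, contrary to Robinson's condition. Thus $\{\lambda^k\}$ is bounded, and its cluster points lie in $\Lambda$. The bound on $b$ follows from $b(\lambda)=v-\bar v-(\mathcal DF(x)-J)^\top\lambda$.

Now let $s_k>0$. Dividing (2.1) by $s_k$ shows that all cluster points of $x^k/s_k$ belong to $S$. Hence $\operatorname{dist}(x^k,S)=o(s_k)$. Since $b(\lambda^k)\in S^\circ$, this gives $\langle b(\lambda^k),x^k\rangle\le o(s_k^2)$. For the reverse bound, apply (2.1) with $\mu^k=\Pi_\Lambda(\lambda^k)$:

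$$\langle b(\lambda^k),x^k\rangle=\langle\lambda^k-\mu^k,Jx^k\rangle\ge-\|\lambda^k-\mu^k\|\,\|F(x^k)-Jx^k\|=-o(s_k^2).\qquad\square$$

The composite structure gives a one-sided bound on every Jacobian.

**Lemma 2.2.** *If $D=D(h)$ exists and $\lambda\in\Lambda(h)$, then $D(I-D)\succeq\tau DH(x(h),\lambda)D$.*

*Proof.* Let $\Delta$ denote increments from $h$ to $h+sk$. The Moreau envelope equals $\varphi(x)+\frac\tau2\|v\|^2$. Its gradient $v$ has derivative $(I-D)/\tau$ at $h$. Using $sk=\Delta x+\tau\Delta v$, we obtain

$$\begin{aligned}\Delta\varphi-\langle v,\Delta x\rangle&=\frac{s^2}{2\tau}\langle k,(I-D)k\rangle-\frac\tau2\|\Delta v\|^2+o(s^2)\\&=\frac{s^2}{2\tau}\langle k,D(I-D)k\rangle+o(s^2).\end{aligned}$$

Locally $\varphi\ge\langle\lambda,F\rangle$, with equality at $x$. The left side is therefore at least $\frac{s^2}2\langle Dk,H(x,\lambda)Dk\rangle+o(s^2)$. $\square$

**Lemma 2.3.** *Let $h^k\to0$ be points of differentiability, let $\lambda^k\in\Lambda(h^k)$, and let $W$ be a subspace with $\operatorname{tr}(\Pi_{W^\perp}D(h^k))\to0$. Suppose that $A(\lambda)\succeq\sigma I$ on $W$ for every cluster point $\lambda$ of $\{\lambda^k\}$, where $\sigma>0$. Then (1.3) holds at $\bar z+h^k$ with constant $\sigma/4$ for all large $k$.*

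*Proof.* Let $(D,\lambda)$ be a cluster point of $(D(h^k),\lambda^k)$. Since $D\succeq0$, its range lies in $W$. Lemma 2.2 gives

$$D\nabla^2f(0)D+\tau^{-1}D(I-D)\succeq DA(\lambda)D\succeq\sigma D^2.$$

The claim follows from (F.4) and compactness. $\square$

We next rescale. The point $x(tw)/t$ is bounded and minimizes

$$p\mapsto t^{-2}\big(\varphi(tp)-t\langle\bar v,p\rangle\big)+\tfrac1{2\tau}\|p-w\|^2.$$

By (F.3), it converges to $\hat x(w):=\operatorname{prox}_{\tau q_\varphi}(w)$. The rescaled maps have a common Lipschitz constant, so

$$\frac{x(tw)}t\to\hat x(w),\qquad\frac{y(tw)}t\to\hat y(w):=\nabla^2f(0)\hat x(w)+\frac{w-\hat x(w)}\tau\tag{2.2}$$

locally uniformly. The pair $(\hat x,\hat y)$ parametrizes $\operatorname{gph}\partial q$. It also follows that

$$D(t\,\cdot)\rightharpoonup\hat D:=\mathcal D\hat x\quad\text{weakly* in }L^\infty(\mathbb B_1).\tag{2.3}$$

**Lemma 2.4.** *Suppose that $q(w)>0$ for all $w\ne0$. Then $\psi\ge c_0\|\cdot\|^2$ on a closed ball $U$ about $0$, for some $c_0>0$. Moreover, there is $\kappa>0$ such that $\|y(h)\|\ge\kappa\|h\|$ and $\mathbb B_{\kappa t}\subseteq y(\mathbb B_t)$ for all small $h$ and $t$.*

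*Proof.* The growth condition is [21, Theorem 13.24]. If $\hat y(w)=0$, then $0\in\partial q(\hat x(w))$, and homogeneity gives $q(\hat x(w))=0$. Hence $\hat x(w)=0$, and so $w=0$. The lower bound on $y$ now follows from (2.2).

For small $p$, a minimizer of $\psi-\langle p,\cdot\rangle$ on $U$ has norm at most $\|p\|/c_0$ and is thus stationary. Therefore $p=y(h)$ for a small $h$, and $\|h\|\le\|p\|/\kappa$. $\square$

## 3. Equivalence of Second-Order Conditions on Density Neighborhoods

We use either of two additional conditions.

**(B.1)** The set $\Lambda$ is a polytope.

**(B.2)** The set $\mathcal Q$ and the restriction of $F$ to some ball about $0$ are definable.

**Theorem 3.1.** *Assume (B.1) or (B.2). Then the following statements are equivalent.*

(i) *The function $\mathrm d^2\psi(\bar x|0)$ is strongly convex.*

(ii) *There are $\sigma>0$, a neighborhood $U$ of $\bar x$, a density neighborhood $V$ of $0$, and points $u_y\in U$ with $u_0=\bar x$, such that*
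$$\psi(x)\ge\psi(u_y)+\langle y,x-u_y\rangle+\tfrac\sigma2\|x-u_y\|^2\qquad\forall\,x\in U,\ y\in V.$$

(iii) *We have $\mathrm d^2\psi(\bar x|0)\ge0$, and there are $\kappa>0$, a density neighborhood $Z$ of $\bar z$, and a neighborhood $Z'$ of $\bar z$, such that*
$$\|F^\tau_{\rm nor}(z')-F^\tau_{\rm nor}(z)\|\ge\kappa\|z'-z\|\qquad\forall\,z\in Z,\ z'\in Z'.$$

(iv) *For some $\sigma>0$, condition (1.3) holds almost everywhere on a density neighborhood of $\bar z$.*

*Conditions (B.1) and (B.2) are used only to show that (i) implies (iv).*

Strictly decomposable functions satisfy (B.1). For them, (i) says that $A(\bar\lambda)$ is positive definite on $\operatorname{aff}(S)$, which is the SSOSC of [16]. Statements (ii), (iii), and (iv) correspond to parts (ii), (iv), and (ix) of [16, Theorem 4.1]. In (ii), only the tilt is restricted: growth holds against every $x\in U$.

Before the proof, we show that the hypotheses cannot simply be omitted.

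**Example 3.2** (Neither (B.1) nor (B.2)). Identify $\mathbb R^2$ with $\mathbb C$. Let $f=0$, $\tau<\frac12$, and

$$\varphi(x)=\sup\{\operatorname{Re}(e^{i\theta}x^2)+2^{-j}|x|^4:\ j\ge1,\ \theta\in2\pi2^{-j}\mathbb Z\}.$$

This function is $2$-weakly convex and decomposable, with $F(x)=(x^2,|x|^4)$ and compact $\mathcal Q$. We have $q(w)=|w|^2$, so (i) holds.

For fixed $j$, the supremum lies between $|x|^2\cos(\pi2^{-j})+2^{-j}|x|^4$ and $|x|^2+2^{-j}|x|^4$. For $x\neq0$, it exceeds $|x|^2$ when $j$ is large, and it tends to $|x|^2$ locally uniformly as $j\to\infty$. Hence $\varphi$ is locally a finite maximum of polynomials away from $0$.

Near almost every small $x$, therefore, $\varphi$ equals a single piece, whose Hessian has a negative eigenvalue. Condition (1.3) fails at the corresponding points $z$. These points have positive lower density, since the proximity operator is Lipschitz and its image of $\mathbb B_t$ contains $\mathbb B_{ct}$. Thus (iv) fails.

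**Example 3.3** (No decomposability). Let $\varphi$ be convex and $C^{1,1}$ on $\mathbb R$, with $\varphi(0)=\varphi'(0)=0$. Let $\varphi''$ alternate between $0$ and $2$ on the intervals $\pm(\frac1{k+1},\frac1k)$. For $f(x)=-x^2/4$ and $\tau=1$, we have $q(w)=w^2/4$. Nevertheless, (1.3) fails on a set of density $1/4$.

The proof of Theorem 3.1 passes from derivatives to differences by the following lemma, which is proved in Appendix A.

**Lemma 3.4.** *Let $R$ be Lipschitz near $0\in\mathbb R^n$, with $\|\mathcal DR\|\le\alpha$ almost everywhere on a density neighborhood of $0$. For each $\beta>\alpha$, there are $r>0$ and a compact density neighborhood $E$ of $0$ such that*
$$\|R(p')-R(p)\|\le\beta\|p'-p\|\qquad\forall\,p\in E,\ p'\in\mathbb B_r.$$

We also use a simple property of density points. If $E$ has density one at $0$, then each $w$ is a limit of points $w_t$ with $tw_t\in E$, as $t\downarrow0$.

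*Proof of Theorem 3.1.*

**(i) ⟹ (iv).** Let $q-\frac\sigma2\|\cdot\|^2$ be convex, and let $t_k\downarrow0$. By dominated convergence, it suffices to find a subsequence with the following property: for almost every $w\in\mathbb B_1$, condition (1.3) holds at $\bar z+t_kw$ with constant $\sigma/4$ for all large $k$.

*Suppose first that (B.1) holds.* Let $W(w)$ be the range of $\hat D(w)$. By (2.3),

$$\int_{\mathbb B_1}\operatorname{tr}\big(\Pi_{W(w)^\perp}D(t_kw)\big)\,\mathrm dw\ \to\ \int_{\mathbb B_1}\operatorname{tr}\big(\Pi_{W(w)^\perp}\hat D(w)\big)\,\mathrm dw=0.$$

The integrands are nonnegative. Along a subsequence, they therefore tend to zero almost everywhere.

Let $\Lambda_w$ be the face of $\Lambda$ on which the maximum in (1.4) is attained at the point $\hat x(w)$. For a vertex $\mu$ of $\Lambda$, consider the closed set $E_\mu=\{w:\mu\in\Lambda_w\}$. Take $w,w'\in E_\mu$, and put $a=\hat x(w)$ and $a'=\hat x(w')$. The quadratic $\frac12\langle\cdot,A(\mu)\,\cdot\rangle$ minorizes $q$ and agrees with it at $a$ and $a'$. Hence $A(\mu)a\in\partial q(a)$, and

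$$\tfrac12\langle a'-a,A(\mu)(a'-a)\rangle=q(a')-q(a)-\langle A(\mu)a,a'-a\rangle\ge\tfrac\sigma2\|a'-a\|^2.$$

Almost every $w\in E_\mu$ is a density point of $E_\mu$ at which $\hat x$ is differentiable. Letting $w'\to w$ there gives $A(\mu)\succeq\sigma I$ on $W(w)$. There are finitely many vertices. Thus, for almost every $w$, we have $A(\lambda)\succeq\sigma I$ on $W(w)$ for all $\lambda\in\Lambda_w$.

Finally, let $\lambda^k\in\Lambda(t_kw)$ and $x^k=x(t_kw)$. For every $\mu\in\Lambda$, inequality (2.1) yields

$$0\le\langle b(\lambda^k),x^k\rangle+\tfrac12\langle x^k,(A(\lambda^k)-A(\mu))x^k\rangle+o(t_k^2).$$

The first term is $o(t_k^2)$ by Lemma 2.1. Dividing by $t_k^2$ shows that all cluster points of $\{\lambda^k\}$ lie in $\Lambda_w$. Lemma 2.3 now gives the required property.

*Suppose next that (B.2) holds.* Then $x(\cdot)$ is definable near $0$. Almost every ray meets its set of nondifferentiability in a null set, which is finite by definability. On such a ray, $D(tw)$ is bounded and definable in $t$, so it converges as $t\downarrow0$. By (2.3), the limit equals $\hat D(w)$ for almost every $w$.

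Strong monotonicity of $\partial q$ gives $\langle\Delta\hat y,\Delta\hat x\rangle\ge\sigma\|\Delta\hat x\|^2$ for all increments. Differentiating, we obtain
$$\hat D\nabla^2f(0)\hat D+\tau^{-1}\hat D(I-\hat D)\succeq\sigma\hat D^2.$$
The required property follows from (F.4).

**(iv) ⟹ (i) and (iii).** Let $\Delta$ denote increments from $h$ to $h'$. For small $h,h'$, we have

$$\langle\Delta y,\Delta x\rangle\ge-\rho'\|\Delta x\|^2,\qquad\|\Delta h\|\le C(\|\Delta x\|+\|\Delta y\|),\tag{3.1}$$

where $\rho'=\rho+\|\nabla^2f(0)\|+1$. Set $s=1/(2\rho')$ and $\Psi=x+sy$. Then $\|\Delta x\|\le2\|\Delta\Psi\|$ and $s\|\Delta y\|\le3\|\Delta\Psi\|$. Thus $\Psi$ is bi-Lipschitz. It is open by invariance of domain, so $\Psi$ and $\Psi^{-1}$ preserve density neighborhoods of $0$.

Where (1.3) holds, we have $\langle Dk,\mathcal D\Psi\,k\rangle\ge(1+s\sigma)\|Dk\|^2$. Hence $R=x\circ\Psi^{-1}$ satisfies the hypothesis of Lemma 3.4 with $\alpha=(1+s\sigma)^{-1}$. We obtain $\beta<1$ and a compact density neighborhood $E$ of $0$ such that

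$$\|\Delta x\|\le\beta\|\Delta x+s\Delta y\|\qquad\text{for }h\in E\text{ and all }h'\text{ in a fixed ball}.\tag{3.2}$$

By (2.2), the same inequality holds for all increments of $(\hat x,\hat y)$. The function $g=sq+\frac12\|\cdot\|^2$ is strongly convex by (F.3), and the inequality says that $\nabla g^*=(\partial g)^{-1}$ is $\beta$-Lipschitz. Therefore $g$ is $\beta^{-1}$-strongly convex. Since $\beta<1$, this proves (i).

By homogeneity, (i) implies $q(w)>0$ for $w\neq0$. Inequality (3.2) also gives $\|\Delta x\|\le C\|\Delta y\|$. Together with (3.1), this proves (iii).

**(iv) ⟹ (ii).** Lemma 2.4 now applies. Intersect $E$ with a small closed ball and set $V=y(E)$. Since $\mathbb B_{\kappa t}\setminus V\subseteq y(\mathbb B_t\setminus E)$ and $y$ is Lipschitz, $V$ is a density neighborhood of $0$.

Choose $\sigma'\in(0,c_0]$ with $\beta(1+s\sigma')<1$. For $h\in E$, put $u=x(h)$ and $y=y(h)$. Let $x'$ minimize

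$$\psi-\langle y,\cdot\rangle-\tfrac{\sigma'}2\|\cdot-u\|^2$$

over $U$. Comparison with the origin gives $\frac{c_0}2\|x'\|^2\le\langle y-\sigma'u,x'\rangle$, so $\|x'\|\le C\|h\|$. Thus $x'$ is interior to $U$, and $y+\sigma'(x'-u)\in\partial\psi(x')$.

It follows that $x'=x(h')$ for a small $h'$ with $\Delta y=\sigma'\Delta x$. By (3.2), $x'=u$. This is (ii) with constant $\sigma'$.

**(ii) or (iii) ⟹ (i).** We first show that $q-\langle y,\cdot\rangle$ has a minimizer $m(y)$ that is Lipschitz in $y\in\mathbb R^n$.

Under (ii), adding the inequalities for two tilts gives $\|u_y-u_{y'}\|\le\|y-y'\|/\sigma$. Given $y\in\mathbb R^n$, choose $y_t\to y$ with $ty_t\in V$. Let $m(y)$ be a cluster point of the bounded family $u_{ty_t}/t$. Dividing (ii) by $t^2$ and using (F.3), we obtain

$$q(w)\ge q(m(y))+\langle y,w-m(y)\rangle+\tfrac\sigma2\|w-m(y)\|^2\qquad\forall\,w.$$

Hence $m(y)$ is a minimizer, and $m$ is $\sigma^{-1}$-Lipschitz.

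Under (iii), rescaling gives $\|\hat y(w')-\hat y(w)\|\ge\kappa\|w'-w\|$ for all $w,w'$. A zero of $q$ minimizes $q$, so it equals $\hat x(w)$ for some $w$ with $\hat y(w)=0$. It is therefore the origin. Thus $q\ge c\|\cdot\|^2$, minimizers exist, and $m=\hat x\circ\hat y^{-1}$ is Lipschitz.

In both cases $m$ is a continuous selection of $\partial q^*$. Hence $\nabla q^*=m$, and $q^{**}$ is strongly convex. Moreover, $q=q^{**}$ on the range of $m$, which is $\operatorname{dom}\partial q^{**}\supseteq\operatorname{ri}(S)$. Since $q$ is continuous on $S$, it is strongly convex. $\square$

If every multiplier satisfies the SSOSC, the exceptional set can be estimated, and neither (B.1) nor (B.2) is needed.

**Proposition 3.5.** *Suppose that*

$$A(\lambda)\text{ is positive definite on }\operatorname{aff}(S)\text{ for all }\lambda\in\Lambda.\tag{3.3}$$

*Then there is $\sigma>0$ such that, for small $t$, condition (1.3) fails on at most a fraction $C\omega(t)$ of $\bar z+\mathbb B_t$.*

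*Proof.* Let $\Pi$ be the projector onto $\operatorname{aff}(S)^\perp$. By Lemma 2.3 and compactness of $\Lambda$, there are $\sigma,\delta>0$ such that (1.3) holds whenever $\|h\|\le\delta$ and $\operatorname{tr}(\Pi D(h))\le\delta$. The divergence theorem gives

$$\operatorname{avg}_t\operatorname{tr}(\Pi D)=\operatorname{avg}_t\operatorname{div}(\Pi x)\le\frac nt\sup_{\mathbb B_t}\|\Pi x\|\le n\,\omega(t).$$

Markov's inequality completes the proof. $\square$

**Remark 3.6** (Nonlinear and conic programming). For a $C^2$ nonlinear program, let $F$ collect the active constraints and let $\mathcal Q=\mathbb R^{m_1}_+\times\mathbb R^{m_2}$. The MFCQ gives (A.2) and (B.1). By (1.4), statement (i) depends only on derivatives up to order two at $\bar x$. Hence every program that shares these derivatives with a tilt-stable program satisfies (ii). This includes the unstable program of [9].

Semidefinite and second-order cone constraints with analytic data satisfy (B.2), since these cones have analytic reductions to semialgebraic cones. Theorem 3.1 applies to them under Robinson's condition alone.

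## 4. Semismoothness in Mean Square

The accuracy of a Newton step is governed by the linearization error

$$e(h):=D(h)h-x(h).$$

Semismoothness of the proximity operator at $\bar z$ requires $e(h)=o(\|h\|)$. In Example 3.3, we have $D\in\{1,\frac13\}$ and $x(h)/h\to\frac12$, so $|e(h)|\ge|h|/7$ for almost all small $h$. Decomposability rules out such behavior.

**Theorem 4.1.** *For all small $t$,*

$$\operatorname{avg}_t\|e\|^2\le Ct^2\omega(Ct)^{1/2}=o(t^2).$$

*If $\Lambda$ is a singleton, then $\operatorname{avg}_t\|e\|^2\le Ct^2\omega(Ct)$. If (B.2) holds, then $\operatorname{avg}_t\|e\|\le Ct\,\omega(t)$.*

*Proof.* Throughout, $h\in\mathbb B_t$, $\lambda\in\Lambda(h)$, $b=b(\lambda)$, and $\omega=\omega(t)$.

**Step 1: the error is a gradient.** Define the Lipschitz function

$$\mathcal E(h):=\tau\big(2\varphi(x)-\langle v+\bar v,x\rangle\big).$$

By (F.1), the gradient of $\varphi\circ x$ is $Dv$. Hence, almost everywhere,

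$$\nabla\mathcal E=\tau D(v-\bar v)-(I-D)x=e.$$

Insert $\varphi(x)=\langle\lambda,F(x)\rangle$ and $v=\mathcal DF(x)^\top\lambda$, and expand $F$ to second order. This gives

$$\mathcal E=\tau\langle b,x\rangle+O(t^2\omega)=O(t^2\omega).$$

For a Lipschitz vector field $X$ with $X(0)=0$, integration by parts therefore yields

$$|\operatorname{avg}_t\langle X,e\rangle|\le C\operatorname{Lip}(X)\,t^2\omega.\tag{4.1}$$

Under (B.2), the function $\mathcal E$ is definable. Its restrictions to lines have a uniformly bounded number of intervals of monotonicity [5, Chapter 3]. The integral of $|\partial_i\mathcal E|$ over any chord of $\mathbb B_t$ parallel to the $i$th axis is thus $O(t^2\omega)$. Fubini's theorem proves the last assertion.

**Step 2: reduction to small $\tau$.** Let $\theta\in(0,1)$, and use primes for the objects belonging to $\tau'=\theta\tau$. The map $\Phi(h)=\theta h+(1-\theta)x(h)$ is bi-Lipschitz, and $x'\circ\Phi=x$ by (F.2). Its Jacobian $T=\theta I+(1-\theta)D$ commutes with $D$. Hence, almost everywhere,

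$$D'\circ\Phi=T^{-1}D,\qquad e'\circ\Phi=\theta T^{-1}e.$$

Also, $\omega'(t)\le C\omega(Ct)$. By a change of variables, it suffices to prove the two remaining estimates for $\tau'$. We may therefore assume that $G:=I+\tau H(x,\lambda)\succeq\frac12I$ for all small $h$ and all $\lambda\in\Lambda(h)$.

**Step 3: a pointwise inequality.** Write $h=Gx+\tau\tilde b$. Then

$$\tilde b=v-\bar v-H(x,\lambda)x=b+O(t\omega).$$

Lemma 2.2 says that $D\succeq DGD$. Since $Dh=x+e$,

$$0\le\langle Dh,h-GDh\rangle=\langle x+e,\tau\tilde b-Ge\rangle.$$

Substituting $Gx=h-\tau\tilde b$ gives

$$\tfrac12\|e\|^2\le\langle e,Ge\rangle\le-\langle h,e\rangle+2\tau\langle Dh,\tilde b\rangle-\tau\langle x,\tilde b\rangle.$$

Consequently,

$$\tfrac12\|e\|^2\le-\langle h,e\rangle+2\tau\langle Dh,b\rangle+Ct^2\omega.\tag{4.2}$$

The average of the first term on the right is controlled by (4.1).

If $\Lambda=\{\bar\lambda\}$, then $b=X(h)+O(t\omega)$ for the Lipschitz field $X=v-\bar v-H(0,\bar\lambda)x$. Thus $\langle Dh,b\rangle=\langle e,X\rangle+O(t^2\omega)$, and (4.1) proves the second assertion.

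**Step 4: nonunique multipliers.** In general, $b$ may oscillate with $h$. We bound $Db$ simultaneously for all choices of $\lambda$. If $S^\circ=\{0\}$, then $b=0$. Otherwise, let $K=S^\circ\cap\mathbb B_1$ and $\varepsilon=t\omega$, and define

$$\Gamma(p):=\varepsilon\log\int_K\exp(\langle k,p\rangle/\varepsilon)\,\mathrm dk,$$

using Lebesgue measure on the span of $K$. Let $\nu$ be the probability measure on $K$ with density proportional to $\exp(\langle k,x\rangle/\varepsilon)$. Its mean is $\bar k=\nabla\Gamma(x)\in K$, and its covariance is $\varepsilon\nabla^2\Gamma(x)$.

Fix $C_0\ge1$ such that $a:=b/(C_0t)\in K$, which is possible by Lemma 2.1. The definition of $\omega$ gives $\langle k,x\rangle\le\varepsilon$ on $K$ and $\langle a,x\rangle\ge-\varepsilon$. The maps $T_0k=k/2$ and $T_1k=(k+a)/2$ therefore send $K$ into itself and decrease $\langle k,x\rangle$ by at most $\varepsilon$. For $g\ge0$, a change of variables yields

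$$\int g\circ T_i\,\mathrm d\nu\le3\cdot2^n\int g\,\mathrm d\nu,\qquad i=0,1.$$

Take $g(k)=\langle k-\bar k,\zeta\rangle^2$ for an arbitrary $\zeta$. Since $\langle a,\zeta\rangle^2\le8g(T_0k)+8g(T_1k)$, we obtain $aa^\top\preceq C\varepsilon\nabla^2\Gamma(x)$. Hence

$$\|Db\|^2\le\ell\langle b,Db\rangle\le Ct^2\varepsilon\operatorname{tr}(\nabla^2\Gamma(x)D)=Ct^2\varepsilon\operatorname{div}(\nabla\Gamma\circ x).$$

The right side does not depend on $\lambda$. Since $\|\nabla\Gamma\|\le1$, its average is at most $Ct\varepsilon=Ct^2\omega$. Averaging (4.2) and applying the Cauchy–Schwarz inequality proves the first assertion. $\square$

The modulus $\omega$ is linear under the following condition.

**(C)** The maps $\nabla^2f$ and $\mathcal D^2F$ are Lipschitz near $0$. In addition, either $\mathcal Q$ is polyhedral, or $\varphi$ is strictly decomposable and
$$\operatorname{dist}(\bar\lambda+p,\mathcal Q)=O(\|p\|^2)\qquad\text{for small }p\in T_{\mathcal Q}(\bar\lambda).$$

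The distance estimate holds if $\mathcal Q$ is $C^2$-cone reducible at $\bar\lambda$, by metric regularity of the reduction map. Thus, for smooth data, (C) covers nonlinear programs under the MFCQ. It also covers semidefinite and second-order cone programs under the strict Robinson condition.

**Proposition 4.2.** *Under (C), we have $\omega(t)=O(t)$.*

*Proof.* Let $s=\|h\|$, $\lambda\in\Lambda(h)$, and $b=b(\lambda)$. We claim that $\operatorname{dist}(\lambda,\Lambda)=O(s)$. We also claim that each $d\in S^\circ$ with $\|d\|\le2\|b\|+s$ admits $\mu\in\mathcal Q$ such that

$$\|\mu-\lambda\|=O(s),\qquad\|b(\mu)-d\|=O(s^2).$$

If $\mathcal Q$ is polyhedral, then $b(\mathcal Q)$ coincides with $S^\circ$ near $0$. Both claims then follow from Hoffman's error bound.

In the strict case, taking polars gives $\ker J^\top\cap T_{\mathcal Q}(\bar\lambda)=\{0\}$. Hence $\|p\|\le C\|J^\top p\|$ on $T_{\mathcal Q}(\bar\lambda)$. It follows that $\|\lambda-\bar\lambda\|\le C\|b\|$ and $S^\circ=J^\top T_{\mathcal Q}(\bar\lambda)$. Write $d=J^\top p$ with $p\in T_{\mathcal Q}(\bar\lambda)$, and take $\mu=\Pi_{\mathcal Q}(\bar\lambda+p)$.

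In both cases, (2.1) gives

$$\langle d-b,x\rangle=\langle\mu-\lambda,F(x)\rangle+O(s^3)\le Cs^3.$$

The choices $d=0$ and $d=2b$ yield $|\langle b,x\rangle|\le Cs^3$. The choices $d=b+sk$ with $k\in S^\circ\cap\mathbb B_1$ yield $\operatorname{dist}(x,S)\le Cs^2$. $\square$

Under (C) with a unique multiplier, the mean error is therefore $O(t^{3/2})$. This cannot be improved without a further hypothesis such as definability.

**Proposition 4.3.** *There is a convex problem in $\mathbb R^3$ with $F=\mathrm{id}$ that satisfies (C) and (3.3), and for which $\|e\|\ge ct^{3/2}$ on a fixed positive fraction of $\mathbb B_t$ for all small $t$.*

The construction is given in Appendix B.

## 5. Consequences for Newton's Method

The exceptional set is small, but a deterministic iteration can remain in it forever.

**Example 5.1.** Let $\eta(p)=c_1\exp(-1/p^2)\sin(\pi\log_2|p|)$ and $\eta(0)=0$, where $c_1>0$ is so small that $|\eta''|\le2$. Take $\tau=1$ and consider

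$$\min\ x_1^2+\tfrac12x_1^4+\tfrac12x_2^2\quad\text{s.t.}\quad x_1^2+\eta(x_1)\le x_2,\quad x_1^2-\eta(x_1)\le x_2.$$

The data are convex and $C^\infty$, and the objective is strongly convex. The solution is $0$, and the strict Robinson condition holds with the zero multiplier. All conditions of [16, Theorem 4.1] are thus satisfied; see [16, Remark 4.5].

For $p=\pm2^{-j}$, we have $\eta(p)=0\ne\eta'(p)$. The point $x^p=(p,p^2)$ is a corner of the feasible set, and its normal cone $N_p$ contains $(2p,-1)$ in its interior. On the open set $O_p=x^p+\operatorname{int}N_p$, we have $D=0$ and $M=I$. The Newton step maps all of $O_p$ to

$$x^p-\nabla f(x^p)=(-p-2p^3,0)=x^{-p}+p^2(-2p,-1)\in O_{-p}.$$

Hence there are two-cycles with open basins arbitrarily close to the solution. In particular, the projection onto the feasible set is not semismooth at $0$.

We therefore perturb the point of linearization. Fix $\gamma>0$. Given $z^k$, let $r_k=\|F^\tau_{\rm nor}(z^k)\|$ and proceed as follows.

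1. Draw an independent standard Gaussian vector $\xi^k$.
2. Take one Newton step for (1.2) from $z^k+\gamma r_k\xi^k$, and call the result $z^+$.
3. Set $z^{k+1}=z^+$ if the step is defined, $\|z^+-z^k\|\le\sqrt{r_k}$, and $\|F^\tau_{\rm nor}(z^+)\|\le r_k$. Otherwise, set $z^{k+1}=z^k$.

**Theorem 5.2.** *Suppose that $\mathrm d^2\psi(\bar x|0)(w)>0$ for all $w\neq0$, and let $z^0$ be sufficiently close to $\bar z$.*

(i) *Almost surely, $\|z^k-\bar z\|^{1/k}\to0$.*

(ii) *If statement (iv) of Theorem 3.1 holds, then $\mathbb E[r_{k+1}\mid z^k]=o(r_k)$.*

(iii) *If (3.3) and (C) hold, then $\mathbb E[r_{k+1}\mid z^k]\le Cr_k^p$ with $p=5/4$. One can take $p=3/2$ if $\Lambda$ is a singleton, and $p=2$ if (B.2) holds.*

*Proof.* By Lemma 2.4, there is a ball on which $y$ is $L$-Lipschitz and $\|y(h)\|\ge\kappa\|h\|$. If $r_0$ is small, the acceptance rule keeps $z^k-\bar z$ in this ball.

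Let $h^+=h-M(h)^{-1}y(h)$. Set $\|h^+\|=\infty$ if this is undefined or if $h$ lies outside the ball. Taylor expansion of $\nabla f$ gives

$$Mh-y=(\nabla^2f(x)-\tau^{-1}I)e+O(t\omega(t))\qquad\text{on }\mathbb B_t.$$

Therefore

$$\|h^+\|\le C\|M^{-1}\|\,\big(\|e\|+t\omega(t)\big).\tag{5.1}$$

In iteration $k$, the sampled point is $h=z^k-\bar z+\gamma r_k\xi^k$. For small $r_0$, the step is accepted whenever $L\|h^+\|\le r_k$. Hence $r_{k+1}\le\min\{r_k,L\|h^+\|\}$.

If $r_k=0$, the iteration has reached $\bar z$ and stays there. Otherwise, conditionally on the past, $h/r_k$ is Gaussian with covariance $\gamma^2I$ and a mean of norm at most $1/\kappa$. Its density at $w$ is at most $C\exp(-c\|w\|^2)$, and it is at least $c$ on $\mathbb B_1$.

(i) Lemma 2.4 and the area formula give $\operatorname{avg}_t|\det M|\ge\kappa^n$. Since $\|M\|\le L$, we have $|\det M|\ge\kappa^n/2$ on at least a fraction $\kappa^n/(2L^n)$ of $\mathbb B_t$. On this set, $\|M^{-1}\|\le2L^{n-1}/\kappa^n$.

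By Theorem 4.1 and (5.1), there is thus $\pi_0>0$ with the following property. For each $\delta\in(0,1)$, the event $r_{k+1}\le\delta r_k$ has conditional probability at least $\pi_0$ once $r_k$ is below a threshold $t_\delta>0$.

Take $r_0\le t_{1/2}$. The strong law for bounded martingale differences first gives $r_k\to0$ almost surely. It then gives $\limsup_k r_k^{1/k}\le\delta^{\pi_0}$ almost surely for each $\delta$. Let $\delta\downarrow0$ along a sequence.

(ii) and (iii). Put $\vartheta(t)=\operatorname{avg}_t\min\{1,L\|h^+\|/t\}\le1$. Summing the Gaussian bound over annuli yields

$$\mathbb E[r_{k+1}\mid z^k]\le Cr_k\sum_{j\ge1}j^{n+1}\exp(-c(j-1)^2)\,\vartheta(jr_k).$$

Under the hypothesis of (ii), $\|M^{-1}\|$ is bounded outside a set of density zero. Theorem 4.1 and (5.1) give $\vartheta(t)\to0$, and dominated convergence proves (ii). Under the hypotheses of (iii), Proposition 3.5, Theorem 4.1, and Proposition 4.2 give $\vartheta(t)\le Ct^{p-1}$. This proves (iii). $\square$

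For the problem in Appendix B, we have $h^+=(I+D)^{-1}e$. Thus $r_{k+1}\ge cr_k^{3/2}$ with conditional probability bounded away from zero, and the exponent $3/2$ in (iii) is sharp. We do not know whether $5/4$ is sharp. The probability $\pi_0$ used for part (i) may be very small in high dimensions.

## 6. Conclusion

For strictly decomposable functions, the SSOSC characterizes stability outside a set of density zero, whatever the geometry of the support set. Strong convexity of the second subderivative plays the same role when the multiplier set is a polytope or the decomposition is definable. Decomposability also gives semismoothness in mean square. The exceptional sets can trap the semismooth Newton method, but they do not prevent superlinear convergence once the linearization point is perturbed at random.

## Appendix A. Proof of Lemma 3.4

Let $L>\beta$ be a Lipschitz constant of $R$, and put $\eta=(\beta-\alpha)/(4L)$. Let $\Sigma$ be the set where $\mathcal DR$ does not exist or has norm greater than $\alpha$. It has density zero at $0$.

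Suppose that $\|R(p')-R(p)\|>\beta d$, where $d=\|p'-p\|$. For $\|k\|\le\eta d$, we have

$$\|R(p'+k)-R(p+k)\|\ge(\alpha+2L\eta)d.$$

Hence $\Sigma$ occupies at least a fraction $2\eta$ of the segment $[p+k,p'+k]$. Integrating over $k$ gives

$$\operatorname{vol}\big(\Sigma\cap(p+\mathbb B_{2d})\big)\ge2\eta\operatorname{vol}(\mathbb B_{\eta d})=:c_2d^n.$$

Choose $r$ such that $\operatorname{vol}(\Sigma\cap\mathbb B_{3d})<c_2d^n$ for all $0<d\le2r$. Let $E$ be the compact set of points $p\in\mathbb B_r$ that satisfy the asserted inequality for all $p'\in\mathbb B_r$.

By the choice of $r$, any violating pair has $d<\|p\|$. In particular, $0\in E$. For $t\le r$ and $p\in\mathbb B_t\setminus E$, the maximal function of the indicator of $\Sigma\cap\mathbb B_{3t}$ is therefore at least a fixed positive constant at $p$. The weak-type Hardy–Littlewood inequality gives

$$\operatorname{vol}(\mathbb B_t\setminus E)\le C\operatorname{vol}(\Sigma\cap\mathbb B_{3t})=o(t^n).\qquad\square$$

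## Appendix B. Proof of Proposition 4.3

Choose $\chi\in C_c^\infty((1,2))$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac54,\frac74]$. On the triangle $|p_2|\le p_1\le1$, define $\xi(p)=p_2/p_1+2\sqrt{p_1}$ for $p\neq 0$, and

$$g(p)=\frac{p_2^2}{p_1}+p_1^2+\frac12\sum_{j\ge1}\varepsilon_j^2\,\chi(2^jp_1)\,p_1\cos\frac{\xi(p)}{\varepsilon_j},\qquad g(0)=0.$$

Put $a_1=p_1^{-1/2}(-p_2/p_1,1)$ and $a_2=(1,0)$, so that $\sqrt{p_1}\,\nabla\xi=a_1+a_2$. On the $j$th dyadic strip,

$$\nabla^2g=2a_1a_1^\top+2a_2a_2^\top-\tfrac12\chi(2^jp_1)\cos(\xi/\varepsilon_j)\,(a_1+a_2)(a_1+a_2)^\top+R_j,$$

where $R_j\to0$ uniformly as $\varepsilon_j\to0$.

Choose $\varepsilon_j\le2^{-j}$ so small that $R_j$, the $j$th summand, and its gradient all have norm at most $p_1^2/3$. The terms other than $R_j$ sum to at least $a_1a_1^\top+a_2a_2^\top\succeq I/3$, so $g$ is convex. Since $\langle a_1,p\rangle=0$ and $\langle a_2,p\rangle=p_1$, we have, for large $j$,

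$$\|\nabla^2g(p)\,p\|\ge c\sqrt{p_1}\qquad\text{if }2^jp_1\in[\tfrac54,\tfrac74]\text{ and }|\cos(\xi/\varepsilon_j)|\ge\tfrac12.\tag{$*$}$$

Let $\mathcal Q$ be the epigraph of $g$ over the triangle. Take $\varphi=\sigma_{\mathcal Q}$, $f=\|\cdot\|^2$, and $\tau=1$. Then $\bar z=\bar\lambda=0$, and $T_{\mathcal Q}(0)$ is the epigraph of $p_2^2/p_1$ over $|p_2|\le p_1$. Thus (C) and (3.3) hold. With $\Pi=\Pi_{\mathcal Q}$, we have

$$x(h)=h-\Pi(h),\qquad e(h)=\Pi(h)-\mathcal D\Pi(h)h.$$

For $p$ in the interior of the triangle and $r\in(p_1,2p_1)$, consider

$$h=(p,g(p))+r(\nabla g(p),-1).$$

The pair $(p,r)$ gives smooth local coordinates, and $\Pi(h)=(p,g(p))$. Differentiate this identity with respect to $r$, and with respect to $p$ in the direction $p$. Using $g(p)-\langle\nabla g(p),p\rangle=O(p_1^2)$, we obtain

$$e(h)=r\,\mathcal D\Pi(h)\big(\nabla^2g(p)p,\,0\big)+O(p_1^2).$$

For $\zeta\in\mathbb R^2$, the first two components of $\mathcal D\Pi(h)(\zeta,0)$ form the vector

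$$(I+r\nabla^2g+\nabla g\nabla g^\top)^{-1}\zeta.$$

Both $r\nabla^2g$ and $\nabla g$ are bounded. Hence $\|e(h)\|\ge cp_1^{3/2}$ under the conditions of $(*)$.

The pairs $(p,r)$ satisfying these conditions have volume at least $c2^{-3j}$. They depend on $h$ in a Lipschitz way, through $\Pi(h)$ and $h-\Pi(h)$. The corresponding points $h$ thus also have volume at least $c2^{-3j}$, and they lie in $\mathbb B_{C2^{-j}}$. Choosing the smallest $j$ with $C2^{-j}\le t$ completes the proof. $\square$
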